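# Path conditions for identifying generic mixed linear networks and their topology from few sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed linear networks combine undirected diffusive couplings with directed links, such as controllers. Their identifiability has been studied when all nodes are measured and the locations of the links are known. Here most nodes may be hidden, and their number, the couplings and the links are all unknown. We give sufficient conditions under which a network with generic coefficients and known orders is the only explanation of its transfer function among all networks with no more parameters, up to the labels and scales of the hidden nodes. If the edge dynamics have order four or at least six, the main condition is that the neighbours of each node have vertex-disjoint paths to the sensors. At these orders, any $d+1$ sensors and one excitation at a measured node suffice for every $d$-regular, $d$-connected network without links, whatever its size. Links are covered by a path condition on the excitations. Under stronger graph conditions, the result also holds for second-order circuits and for bipartite mass-spring-damper networks without 4-cycles. For example, eleven sensors suffice for arbitrarily large periodic square lattices of second-order components.

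*Key words:* System identification; Dynamic networks; Diffusive couplings; Hidden nodes; Topology identification; Identifiability

## 1 Introduction

A central question in the identification of dynamic networks is which nodes have to be measured and excited. In directed networks, the edges are usually transfer functions of unrestricted order [20]. Suppose that the topology is known and all nodes are excited. Then the edges leaving a node are generically identifiable if and only if its out-neighbours have vertex-disjoint paths to the sensors [10]. Without full excitation, every node still has to be either excited or measured [1].

Physical networks have more structure, because their couplings are symmetric and of low order. Kivits and Van den Hof exploited this to identify dynamics and topology from one excitation, with all nodes measured [12]. They later derived conditions for partial instrumentation [13]. For first-order undirected networks of known topology, it suffices to excite and measure a zero forcing set [22]. On a two-dimensional lattice, such a set grows with the lattice.

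Less is known when the topology is unknown and some nodes are hidden. Kron reduction eliminates hidden nodes without changing the measured behaviour [5], and without further assumptions many networks explain the same data [6,7,17]. Positive results typically impose a special shape, such as a tree [18]. Even for a known directed topology, generic local identifiability does not imply global identifiability [9].

Recently, Kivits and Van den Hof studied *mixed networks*, in which rational directed links are added to a diffusively coupled network [14]. They list the selection of measured and excited signals among their objectives. Their analysis assumes that all nodes are measured and that the locations of the links are known.

This paper removes both assumptions for generic networks. We show that, for edge dynamics of order four or at least six, a close variant of the path condition of [10] remains sufficient when almost all excitations are removed and the topology is unknown. Stronger conditions cover the usual second-order physical models. In well-connected networks of bounded degree, the number of sensors and excitations then does not depend on the number of nodes.

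The proof has two parts. The first specialises the network so that nodes resonate at separate frequencies while the rest of the network is static. Each resonance then takes the role of an excitation at its node. The second part turns the resulting rank property into global uniqueness. We use the relation between rank and disjoint paths from [21]. The comparison of two generic models through their algebraic varieties is borrowed from rigidity theory [3,8]. One step is an elementary analogue of extension along rational curves [11].

Section 2 describes the physical setting, Section 3 the models, and Section 4 the identification problem. Section 5 contains the main result, and Section 6 its consequence for consistency. Limitations are discussed in Section 7, and Section 8 concludes. The longer proofs are in the appendices.

We use the following notation. The indeterminate $s$ stands for the delay $q^{-1}$. The unit vector of node $v$ is $\mathbf e_v$, and $E_{\mathcal S}$ has the columns $\mathbf e_v$, $v\in\mathcal S$. For a diagonal matrix $\alpha$ we write $\alpha\circ M:=\alpha M+M\alpha$. A vector is *generic* if its components are algebraically independent over $\mathbb Q$. Lebesgue-almost every vector is generic.

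## 2 Partially measured physical networks

A diffusively coupled network is described by a symmetric polynomial matrix [12]. Its diagonal elements have the *node order* $n_x$ and its off-diagonal elements the *edge order* $n_y$.

In a mass-spring-damper network, inertia occurs only at the nodes, so $(n_x,n_y)=(2,1)$. In a circuit where every branch, including those to the ground, contains a resistor, an inductor and a capacitor in parallel, $(n_x,n_y)=(2,2)$. Backward difference discretisation preserves these orders. The polynomial coefficients are an invertible linear function of the component values. Results for generic coefficients therefore hold for almost all component values.

The user knows a set $\mathcal C$ of measured nodes, also called sensors, and a nonempty subset $\mathcal R\subseteq\mathcal C$ of excited nodes. The orders $n_x\ge n_y\ge1$ are known as well. The rest of the network is unknown.

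## 3 Network models

**Definition 1 (Topology).** A *topology* $\sigma$ consists of a set $\mathcal V\supseteq\mathcal C$ of $L$ nodes, a set $\mathcal E$ of *couplings* $\{u,v\}$, and a set $\mathcal D$ of *links* $v\to u$, where $u\neq v$. The nodes in $\mathcal H:=\mathcal V\setminus\mathcal C$ are *hidden*.

**Definition 2 (Mixed network model).** A model of $\sigma$ is given by
$$A(q^{-1})w(t)=E_{\mathcal R}r(t)+G(q^{-1})w(t)+F(q)e(t),\tag{1}$$
with node signals $w$, excitations $r$ and disturbances $Fe$. Its *entries* are the following real polynomials:

1. $a_{vv}$, of degree at most $n_x$, for each node.
2. $a_{uv}=a_{vu}$, of degree at most $n_y$, for each coupling.
3. $b_{uv}$ and $f_{uv}$, of degree at most $n_y$, for each link $v\to u$, with $G_{uv}=b_{uv}/f_{uv}$.

All other elements of $A$ and $G$ are zero. With $\Upsilon:=A-G$, we require $f_{uv}(0)\ne0$ and $\det\Upsilon(0)\ne0$. The vector $\theta$ collects the coefficients of the entries.

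The transfer function from the excitations to the sensors is
$$T_\theta=E_{\mathcal C}^\top\Upsilon^{-1}E_{\mathcal R}.\tag{2}$$
It does not change when $b_{uv}$ and $f_{uv}$ are multiplied by a common constant. It is also invariant under the scalings
$$(A,G)\mapsto(\Gamma A\Gamma,\Gamma G\Gamma),\tag{3}$$
where $\Gamma$ is constant, diagonal and invertible, with $\Gamma_{cc}=1$ for $c\in\mathcal C$. The number of effective parameters, or *complexity*, of $\sigma$ is therefore defined as
$$\kappa(\sigma):=(n_x+1)L+(n_y+1)|\mathcal E|+(2n_y+1)|\mathcal D|-|\mathcal H|.$$

## 4 Identification

For a stable network, $T_\theta$ can be estimated by standard open-loop methods [15]. We ask whether it determines $\sigma$, $A$ and $G$. The disturbance model is not used.

Some bound on the competing models is needed, since irrelevant hidden nodes can always be added. We bound their complexity.

**Definition 3 (Network identifiability).** A topology $\sigma$ is *generically identifiable* if the following holds for every generic model $\theta$ of $\sigma$. Let $\theta'$ be any model of any topology $\sigma'$ with $\kappa(\sigma')\le\kappa(\sigma)$, and suppose that $T_{\theta'}=T_\theta$. Then, after relabelling the hidden nodes, $\sigma'=\sigma$ and $(A',G')$ is obtained from $(A,G)$ by a scaling (3).

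The competitor need not be generic or close to $\theta$. It may have a different number of nodes, and it need not satisfy any of the conditions below.

## 5 Network identifiability

### 5.1 Path conditions

Node $u$ is an *out-neighbour* of $v$ if $\{u,v\}$ is a coupling or $v\to u$ is a link. Let $\mathcal B_k(v)$ be the set of nodes reached from $v$ in at most $k$ such steps. Put $\mathcal S_0(v):=\{v\}$ and $\mathcal S_k(v):=\mathcal B_k(v)\setminus\mathcal B_{k-1}(v)$. Let $\mathcal D_v$ consist of $v$ and all nodes joined to $v$ by a link in either direction.

A set $\mathcal S$ *can be routed* to a set $\mathcal T$ if there are $|\mathcal S|$ vertex-disjoint paths of couplings from $\mathcal S$ to $\mathcal T$. Paths of length zero are allowed. The *underlying graph* joins two nodes if they share a coupling or a link.

**Definition 4 (Path condition).** Condition $P_k$ holds if, for every node $v$:

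1. $\mathcal S_k(v)$ can be routed to $\mathcal C$ by paths that avoid $\mathcal B_{k-1}(v)$.
2. Each node of $\mathcal S_k(v)$ is an out-neighbour of at most two nodes of $\mathcal S_{k-1}(v)$. Moreover, each $u\in\mathcal S_{k-1}(v)$ is coupled to some $w_u\in\mathcal S_k(v)$ that is an out-neighbour of no other node of $\mathcal S_{k-1}(v)$.

For $k=1$, the second part only requires that $v$ has a coupling. Thus $P_1$ is the condition of [10], except that the paths avoid $v$ and consist of couplings. Each $P_k$ can be checked by $L$ maximum-flow computations.

**Assumption 5 (Graph conditions).**

1. The couplings that have no parallel link connect all nodes. Every hidden node has at least two couplings. No two links are opposite to each other.
2. For every $v$, the set $\mathcal D_v$ can be routed to $\mathcal R$.
3. One of the following cases applies:
   - (a) $n_y=4$ or $n_y\ge6$, and $P_1$ holds.
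   - (b) $n_y=2$, and $P_1,P_2$ hold. Every node has at least three couplings, and the underlying graph has no triangles.
   - (c) $(n_x,n_y)=(2,1)$, and $P_1,P_2,P_3$ hold. Every node has at least three couplings, and the underlying graph is bipartite and has no 4-cycles.

Opposite links are also excluded in the identifiability result of [14]. In a connected network without links, one excitation satisfies Condition 2.

### 5.2 Invisible perturbations

A rational matrix $\Delta$ is *invisible* for $\Upsilon$ if
$$E_{\mathcal C}^\top\Upsilon^{-1}\Delta\,\Upsilon^{-1}E_{\mathcal R}=0.$$
Let $\mathbb D$ be the space of diagonal matrices that vanish on $\mathcal C$. Then $\alpha\circ\Upsilon$ is invisible whenever $\alpha(s)$ has values in $\mathbb D$.

We consider perturbations whose degrees exceed those of a parameter derivative of $\Upsilon$ by one. Let $\mathcal W$ be the space of matrices $\Delta=\Delta_A-\Delta_G$ of the following form:

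- $\Delta_A$ is a symmetric polynomial matrix with the zero structure of $A$. Its degrees are at most $n_x+1$ on the diagonal and $n_y+1$ elsewhere.
- $\Delta_G$ has the zero structure of $G$. Its elements are $p_{uv}/f_{uv}^2$ with $\deg p_{uv}\le2n_y+1$.

As there are no opposite links, $\Delta$ determines $\Delta_A$ and $\Delta_G$.

**Proposition 6 (Invisible perturbations).** *Let Assumption 5 hold and let $\theta$ be generic. Then every invisible $\Delta\in\mathcal W$ equals $\alpha\circ\Upsilon$, where $\alpha$ is a $\mathbb D$-valued polynomial of degree at most one.*

**Proof.** See Appendix A. ∎

### 5.3 Identifiability of the network and its topology

Without the extra degree, Proposition 6 would give local identifiability for a known topology. The extra degree yields the global result.

**Theorem 1 (Network identifiability).** *Every topology that satisfies Assumption 5 is generically identifiable in the sense of Definition 3.*

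**Proof.** See Appendix B. ∎

Under these conditions, the simplest model of $T_\theta$ has the correct number of hidden nodes, the correct couplings, and the correct links with their directions. Its dynamics are correct up to (3). The links may start and end at hidden nodes.

### 5.4 Number of sensors

**Corollary 7 (Bounded instrumentation).** *Suppose that either there are no links, or all of the following hold: each link is parallel to a coupling, each node meets at most one link, the remaining couplings connect all nodes, and $|\mathcal R|\ge2$. Then $\sigma$ is generically identifiable in each of the following cases.*

1. *$n_y=4$ or $n_y\ge6$; the coupling graph is $d$-regular and $d$-connected, with $d\ge2$; and $|\mathcal C|\ge d+1$.*
2. *$n_y=2$; the coupling graph is the periodic $n\times n$ square lattice, with $n\ge19$; and there are eleven sensors in distinct rows.*
3. *$(n_x,n_y)=(2,1)$; the coupling graph is bipartite and $d$-regular, with $d\ge3$; every set $\mathcal U$ of at most $L/2$ nodes has at least $c|\mathcal U|$ neighbours outside $\mathcal U$, with $c>0$; and both the girth and $|\mathcal C|$ are at least $(2+1/c)\,d(d-1)^2$.*

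**Proof.** See Appendix C. ∎

In Cases 1 and 3 the sensors can be placed anywhere. For fixed $d\ge3$, almost all $d$-regular graphs are $d$-connected [2]. The graphs of [16] give arbitrarily large examples of Case 3 with fixed $d$ and $c$.

**Proposition 8 (Lower bound).** *If $\sigma$ has no links and is generically identifiable, then*
$$|\mathcal C|>\frac{(n_y+1)|\mathcal E|}{n_xL}.$$

**Proof.** For generic $\theta$, the matrix $E_{\mathcal C}^\top A^{-1}E_{\mathcal C}$ vanishes at $s=\infty$. It has $n_xL$ simple poles, with symmetric residues of rank at most one. The transfer functions therefore form a family of dimension at most $n_xL(|\mathcal C|+1)$. Identifiability requires this to be at least $\kappa(\sigma)=n_xL+|\mathcal C|+(n_y+1)|\mathcal E|$. ∎

For a $d$-regular graph and $n_x\le n_y+1$, this gives $|\mathcal C|>d/2$, even if all measured nodes are excited. The $d+1$ sensors of Corollary 7 are then at most twice the minimum.

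## 6 Consistency of the topology estimate

Fix a bound $\bar\kappa\ge\kappa(\sigma)$. Up to relabelling, finitely many topologies have complexity at most $\bar\kappa$. Let $\tau(\theta)$ be the first $N_0$ impulse response coefficients of $T_\theta$, with $N_0$ large enough to distinguish the transfer functions of these topologies.

**Corollary 9 (Consistency).** *Let Assumption 5 hold and let $\theta$ be generic. Suppose that estimates $\hat\tau_N$ satisfy $\|\hat\tau_N-\tau(\theta)\|\le\epsilon_N$ for all large $N$ with probability 1, where $\epsilon_N\to0$. Among the topologies of complexity at most $\bar\kappa$ that have a model within $\epsilon_N$ of $\hat\tau_N$, let $\hat\sigma_N$ be one of least complexity. Then, with probability 1, $\hat\sigma_N=\sigma$ up to relabelling for all large $N$.*

**Proof.** Eventually $\sigma$ is a candidate. Suppose that some $\sigma'$ with $\kappa(\sigma')\le\kappa(\sigma)$ is a candidate infinitely often. Then $\tau(\theta)$ lies in the Zariski closure of the impulse responses of $\sigma'$.

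By Step 1 of Appendix B, this irreducible variety has dimension at most $\kappa(\sigma')$, while $\tau(\theta)$ has transcendence degree $\kappa(\sigma)$. So $\tau(\theta)$ lies in no proper subvariety defined over $\mathbb Q$. It is therefore attained by a complex model of $\sigma'$. Appendix B allows complex competitors, and hence $\sigma'=\sigma$. ∎

## 7 Discussion

Theorem 1 does not conflict with the requirement in [1] that every node be excited or measured. That requirement concerns modules of unrestricted order, for which an arbitrary filter can be moved through a hidden node. Here the order bounds reduce this freedom to the constants in (3).

The assumptions limit the result in several ways. Genericity excludes networks with identical components, and it requires all entries to have their full order. The path conditions are sufficient, and we do not claim that they are necessary. Edge orders three and five are not covered, and mass-spring-damper networks are covered only on the graphs of Case (c).

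The result also concerns uniqueness only. Corollary 9 relies on an exhaustive search and gives no bound on the data length. Recovering components far from all sensors should be expected to require very accurate data.

## 8 Conclusions

Path conditions have been derived under which a generic mixed network of known orders is the unique simplest explanation of its measured transfer function, up to the labels and scales of its hidden nodes. They require no prior knowledge of the topology in the identification step. For the network families of Corollary 7, a fixed number of sensors and at most two excitations suffice at any size. Necessary and sufficient conditions and efficient algorithms remain open.

## Appendix A. Proof of Proposition 6

We work over $\mathbb C$ and use two observations. First, invisibility is unchanged if $\Upsilon$ and $\Delta$ are both multiplied on the left and right by the same invertible diagonal rational matrix. Second, after clearing denominators, invisibility is a linear system in the coefficients of $\Delta$ that depends polynomially on the model. An upper bound on the dimension of its solution space at one model therefore holds on a Zariski open set, and at all generic models.

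### A.1 Static networks

Let $\mathcal L_0$ be the space of constant symmetric matrices with the zero structure of $A$. Let $\mathcal L$ be spanned by $\mathcal L_0$ and the matrices $\mathbf e_u\mathbf e_v^\top$ of the links $v\to u$. For invertible $A^0\in\mathcal L_0$, put
$$Y:=E_{\mathcal C}^\top(A^0)^{-1},\qquad X:=(A^0)^{-1}E_{\mathcal R}.$$
Write $y_v$ for the columns of $Y$ and $x_v^\top$ for the rows of $X$. Let $\mathcal Y(\mathcal S):=\operatorname{span}\{y_v:v\in\mathcal S\}$.

**Lemma 10 (Static networks).** *For generic $A^0$ and every $v$, the following hold.*

1. *$y_v\ne0$, and the vectors $x_u$, $u\in\mathcal D_v$, are independent.*
2. *Assume $P_k$. If $g$ is supported on $\mathcal B_k(v)$ and $Yg=0$, then $g=A^0c$ with $c$ supported on $\mathcal B_{k-1}(v)\cap\mathcal H$.*
3. *Assume $P_k$ with $k\ge2$. For $u$ in a subset of $\mathcal S_{k-1}(v)$, let $\zeta_u\in\mathcal Y(\mathcal B_1(u))$ and let $p_u$ be a nonzero polynomial. Let $p_u$ and $p_{u'}$ be independent whenever distinct $u,u'$ share an out-neighbour in $\mathcal S_k(v)$. If*
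$$\sum_up_u(s)\zeta_u\in\mathcal Y(\mathcal B_{k-1}(v))\quad\text{for all }s,$$
*then $\zeta_u\in\mathcal Y(\mathcal B_1(u)\cap\mathcal B_{k-1}(v))$ for each $u$.*

**Proof.** Suppose that $\mathcal S$ can be routed to $\mathcal C$. Take $A^0=I+\epsilon W$, where $W$ is the adjacency matrix of the routing paths and $\epsilon\neq0$ is small. The submatrix of $(A^0)^{-1}$ between the ends and the starts of the paths is diagonal and invertible. So the $y_u$, $u\in\mathcal S$, are independent for this $A^0$, and hence for generic $A^0$. The same argument applies to $\mathcal R$ and the $x_u$. This proves Part 1.

Under $P_k$, the set $\mathcal S_k(v)\cup(\mathcal B_{k-1}(v)\cap\mathcal C)$ can be routed to $\mathcal C$. The vectors $g$ in Part 2 thus form a space of dimension at most $|\mathcal B_{k-1}(v)\cap\mathcal H|$. The stated vectors $A^0c$ belong to it and span a space of that dimension.

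For Part 3, write $\zeta_u=Yg_u$ with $g_u$ supported on $\mathcal B_1(u)$. If $u$ is hidden, subtract a multiple of $A^0\mathbf e_u$ so that $g_u$ vanishes at the node $w_u$ of Definition 4. By Part 2, for each $s$,
$$\sum_up_u(s)g_u=A^0c+g',$$
with $c$ supported on $\mathcal B_{k-1}(v)\cap\mathcal H$ and $g'$ on $\mathcal B_{k-1}(v)$.

For every hidden $u\in\mathcal S_{k-1}(v)$, the coordinate $w_u$ of this equation gives $c_u=0$. The right side therefore vanishes on $\mathcal S_k(v)$. At each node of $\mathcal S_k(v)$, the left side has at most two terms, and their polynomials are independent. Hence every $g_u$ vanishes on $\mathcal S_k(v)$. ∎

### A.2 Reduced orders

In Cases (a) and (b), put $h_v:=\lfloor n_y/2\rfloor$. In Case (c), let $\mathcal V_0,\mathcal V_1$ be the bipartition and put $h_v:=i$ on $\mathcal V_i$. Define $\nu$ by $h_u+h_v+\nu=n_y+1$ for adjacent $u,v$. Then $\nu=2$ in Case (a) with odd $n_y$, and $\nu=1$ otherwise. In Case (a) we have $h_v\ge\nu+1$.

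**Lemma 11 (Resonances).** *Let $A$ be generic among the $\mathcal L_0$-valued polynomials with $\deg a_{uv}\le h_u+h_v$ for all $u,v$. Let $\Delta$ be an $\mathcal L$-valued polynomial with $\deg\Delta_{uv}\le h_u+h_v+\nu$ that is invisible for $A$. Then $\Delta=\alpha\circ A$ for a $\mathbb D$-valued polynomial $\alpha$ of degree at most $\nu$.*

**Proof.** The matrices $\alpha\circ A$ form a space of dimension $(\nu+1)|\mathcal H|$. It suffices to find one $A$ whose solution space is no larger.

Fix a generic $A^0$ and pairwise distinct numbers $\lambda_{vi}$, for $v\in\mathcal V$ and $1\le i\le h_v$. Put
$$\Pi:=\operatorname{diag}\Big(\prod_i(s-\lambda_{vi})\Big),\qquad \Omega:=\operatorname{diag}\Big(\sum_i(s-\lambda_{vi})^{-2}\Big).$$
The matrix $A_\epsilon:=\Pi(A^0+\epsilon\Omega)\Pi$ is polynomial and has the allowed degrees.

By the Smith form, the solution space for $A_\epsilon$ over $\mathbb C(\epsilon)$ has a basis that is polynomial in $\epsilon$ and independent at $\epsilon=0$. Expand a basis element as
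$$\Pi^{-1}\Delta\Pi^{-1}=\Delta_0+\epsilon\Delta_1+\cdots.$$
We show that $\Delta_0=\beta\circ A^0$ for a $\mathbb D$-valued polynomial $\beta$ of degree at most $\nu$. This gives the required bound.

The first two orders of the invisibility equation are
$$Y\Delta_0X=0,\tag{A.1}$$
$$Y\Delta_1X=Y\Omega(A^0)^{-1}\Delta_0X+Y\Delta_0(A^0)^{-1}\Omega X.\tag{A.2}$$
At $\lambda_{vi}$, the matrices $\Delta_0,\Delta_1$ have at most a double pole in element $(v,v)$ and simple poles in the rest of row and column $v$. Their other elements are regular there.

*Step 1: poles of $\Delta_0$.* Since $y_vx_v^\top\ne0$, (A.1) excludes a double pole. Write the residue at $\lambda_{vi}$ as $g\mathbf e_v^\top+\mathbf e_v\tilde g^\top\in\mathcal L$, with $g$ supported on $\mathcal S_1(v)$. Then
$$(Yg)x_v^\top+y_v\tilde g^\top X=0,$$
so $Yg\in\mathbb Cy_v$. By Lemma 10(2) with $k=1$, $g$ is the off-diagonal part of $\alpha_{vi}A^0\mathbf e_v$ for some number $\alpha_{vi}$, which is zero if $v\in\mathcal C$.

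Subtract the invisible matrix $\alpha_{vi}\mathbf e_v\mathbf e_v^\top\circ A^0$ from the residue. The remainder is supported on row $v$. Since it lies in $\mathcal L$, it is supported on the columns in $\mathcal D_v$. It is invisible, so it vanishes by Lemma 10(1). Thus
$$\Delta_0=\bar\Delta+\alpha\circ A^0,\qquad \alpha_{vv}=\sum_i\frac{\alpha_{vi}}{s-\lambda_{vi}},$$
where $\bar\Delta$ is an $\mathcal L$-valued polynomial of degree at most $\nu$ with $Y\bar\Delta X=0$.

*Step 2: the first-order equation.* Let $\eta_v(s)$ be the columns of $Y\bar\Delta(A^0)^{-1}$, and let $\chi_v(s)^\top$ be the rows of $(A^0)^{-1}\bar\Delta X$. The right side of (A.2) equals
$$\sum_v\Omega_{vv}\big(2\alpha_{vv}y_vx_v^\top+\eta_vx_v^\top+y_v\chi_v^\top\big).$$
The left side has no triple poles, so $\alpha=0$. Comparing the double and simple poles then gives
$$\eta_v(\lambda_{vi})\in\mathbb Cy_v,\qquad \frac{d\eta_v}{ds}(\lambda_{vi})\in\mathcal Y(\mathcal B_1(v)).\tag{A.3}$$
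By the definition of $\eta_u$, we also have
$$\sum_uA^0_{uv}\eta_u(s)=Y\bar\Delta(s)\mathbf e_v\in\mathcal Y(\mathcal B_1(v)).\tag{A.4}$$

*Step 3: $\eta_v(s)\in\mathbb Cy_v$ for all $v$ and $s$.* In Case (a) this follows from (A.3), because $\deg\eta_v\le\nu<h_v$.

In Cases (b) and (c), $\nu=1$. For a node with $h_u=1$, (A.3) gives
$$\eta_u(s)-(s-\lambda_{u1})\zeta_u\in\mathbb Cy_u,\qquad \zeta_u\in\mathcal Y(\mathcal B_1(u)).$$
Let $v\ne v'$ be coupled to a node $u$. As $u$ has a third coupling, Lemma 10(2) shows that $y_u,y_v,y_{v'}$ are independent. Hence
$$\mathcal Y(\{u,v\})\cap\mathcal Y(\{u,v'\})=\mathbb Cy_u.\tag{A.5}$$

In Case (b), (A.4) becomes
$$\sum_{u\ne v}A^0_{uv}(s-\lambda_{u1})\zeta_u\in\mathcal Y(\mathcal B_1(v)).$$
Apply Lemma 10(3) with $k=2$. Since there are no triangles, $\zeta_u\in\mathcal Y(\{u,v\})$ for every coupling $\{u,v\}$. Now (A.5) proves the claim.

In Case (c), fix $v\in\mathcal V_1$. In (A.4) at $v$, eliminate $\eta_z$ for each node $z$ coupled to $v$, using (A.4) at $z$. This gives
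$$\sum_u\frac{A^0_{uz}A^0_{zv}}{A^0_{zz}}(s-\lambda_{u1})\zeta_u\in\mathcal Y(\mathcal B_2(v)).$$
The sum runs over the paths of couplings $v,z,u$ with $u\neq v$. Each such $u$ lies in $\mathcal S_2(v)$. It determines $z$, because there are no 4-cycles.

Lemma 10(3) with $k=3$ gives $\zeta_u\in\mathcal Y(\{u,z\})$. Every coupling at $u$ occurs for some choice of $v$, so (A.5) proves the claim on $\mathcal V_1$.

For $z\in\mathcal V_0$, (A.4) now yields $\eta_z(s)\in\mathcal Y(\mathcal B_1(z))$. Fix $s$, and apply Lemma 10(3) with $k=2$ and constant polynomials to (A.4) at $v\in\mathcal V_1$. This is allowed, since no two nodes of $\mathcal S_1(v)$ share an out-neighbour in $\mathcal S_2(v)$. We obtain $\eta_z(s)\in\mathcal Y(\{z,v\})$ for every coupling $\{z,v\}$, and (A.5) completes the step.

*Step 4: conclusion.* Write $\eta_v=\beta_vy_v$ and $\beta:=\operatorname{diag}(\beta_v)$, so that $\deg\beta\le\nu$. For $r\in\mathcal R$, the vector $\eta_r$ is a column of $Y\bar\Delta X=0$. Thus $\beta_r=0$.

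We have $Y(\bar\Delta-\beta A^0)=0$. Lemma 10(2), applied to each column, gives
$$\bar\Delta=\beta A^0+A^0\beta',$$
where $\beta'$ is $\mathbb D$-valued. On a coupling without a parallel link, $\bar\Delta$ is symmetric, so $\beta_u-\beta'_u=\beta_v-\beta'_v$. These couplings connect all nodes, and the difference vanishes on $\mathcal R$. Hence $\beta=\beta'$. ∎

### A.3 Full orders

**Lemma 12 (Full orders).** *Let $A$ be generic with orders $(n_x,n_y)$. The $\mathcal L$-valued polynomials with orders $(n_x+1,n_y+1)$ that are invisible for $A$ form a space of dimension at most $2|\mathcal H|$.*

**Proof.** Let $\mathcal J:=\{v:2h_v<n_x\}$. If $\mathcal J$ is empty, this is Lemma 11. Otherwise, $j:=n_x-2h_v$ has the same value for all $v\in\mathcal J$. If $\nu=2$, then $\mathcal J=\mathcal V$. Let $M=\operatorname{diag}(m_v)$, with the $m_v$ distinct and nonzero on $\mathcal J$, and zero elsewhere.

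*Claim.* For generic $A^\infty\in\mathcal L_0$, no nonzero constant diagonal matrix $\delta$ supported on $\mathcal J$ is invisible for the pencil $A^\infty+zM$.

It suffices to check $A^\infty=I+\epsilon W$, where $W$ is the adjacency matrix of a spanning tree of couplings and $\epsilon\neq0$ is small. For $v\in\mathcal J$, the determinant of the pencil has a simple zero near $z=-1/m_v$. Its kernel vector $\phi_v$, normalised by $\phi_v(v)=1$, is close to $\mathbf e_v$.

Fix $r\in\mathcal R$. The leading term of $\phi_v(r)$ is the product of the factors $-\epsilon/(1-m_u/m_v)$ over the nodes $u\neq v$ on the tree path from $v$ to $r$. So $\phi_v(r)\ne0$. The double poles of element $(r,r)$ of the invisibility equation then give
$$\sum_{u\in\mathcal J}\phi_v(u)^2\delta_{uu}=0,\qquad v\in\mathcal J.$$
The matrix of this system is close to the identity, which proves the claim.

Now take $A$ as in Lemma 11, and let $A^\infty_{uv}$ be the coefficient of $s^{h_u+h_v}$ in $a_{uv}$. We bound the dimension for $A+\epsilon^js^{n_x}M$. With $S:=\operatorname{diag}(s^{h_v})$, every allowed perturbation can be written uniquely as
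$$\Delta'(s)+\epsilon^{-\nu}S\,\delta(\epsilon s)\,S.$$
Here $\Delta'$ has the degrees of Lemma 11. The matrix $\delta(t)$ is diagonal, is supported on $\mathcal J$, and contains only the powers $t^{\nu+1},\dots,t^{j+1}$.

In the coordinates $(\Delta',\delta)$, the solution spaces converge along some sequence $\epsilon\to0$ to a space $\mathcal K$ of the same dimension. Let $(\Delta',\delta)\in\mathcal K$. Taking the limit at fixed $s$ shows that $\Delta'$ is invisible for $A$. By Lemma 11, $\Delta'=\alpha\circ A$ with $\alpha=\sum_{i\le\nu}\alpha_is^i$.

Next put $s=t/\epsilon$. Multiply the network and the perturbation by $S^{-1}$ on both sides, and multiply the perturbation by $\epsilon^\nu$. In the limit, $t^\nu\alpha_\nu\circ A^\infty+\delta(t)$ is invisible for $A^\infty+t^jM$. Subtracting $t^\nu\alpha_\nu\circ(A^\infty+t^jM)$ shows that
$$\delta(t)-2t^{\nu+j}\alpha_\nu M$$
is invisible as well.

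The powers of $t$ in this matrix lie between $\nu+1$ and $\nu+j$, so they are distinct modulo $j$. The network depends only on $t^j$. Each coefficient is therefore invisible, and vanishes by the claim. Thus $\alpha$ determines $\delta$, and $\alpha_2=0$ if $\nu=2$. It follows that $\dim\mathcal K\le2|\mathcal H|$. ∎

### A.4 Rational links

Take $A$ as in Lemma 12 and set all $b_{uv}=0$. Choose the $f_{uv}$ of degree $n_y$, with distinct roots at which $A^{-1}$ is finite and no matrix $E_{\mathcal C}^\top A^{-1}\mathbf e_u\mathbf e_v^\top A^{-1}E_{\mathcal R}$ vanishes. This is possible by Lemma 10(1).

If $\Delta\in\mathcal W$ is invisible, a pole of $p_{uv}/f_{uv}^2$ cannot be cancelled by any other term. So $\Delta_G$ is a polynomial of degree at most one, and Lemma 12 bounds the dimension of the solution space by $2|\mathcal H|$. The same bound then holds for generic $\theta$. There the matrices $\alpha\circ\Upsilon$ already form a space of this dimension, which proves Proposition 6. ∎

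## Appendix B. Proof of Theorem 1

Let $\theta,\sigma',\theta'$ be as in Definition 3, where $\theta'$ may be complex. Let $\tau$ and $\tau'$ map the models of $\sigma$ and $\sigma'$ to their first $N_0$ impulse response coefficients. Both maps are rational and defined over $\mathbb Q$. All degrees are bounded, so for large $N_0$ these coefficients determine the transfer functions and their parameter derivatives.

We use the following standard facts about such a map [19]. The Zariski closure of its image is irreducible, and is cut out by the polynomials over $\mathbb Q$ that vanish at the image of a generic point. The map is a submersion onto the smooth part of this closure at every generic point. The dimension of the closure equals the transcendence degree of the image of such a point.

**Step 1: the competitor is generic.** By Proposition 6, a direction in $\ker d\tau(\theta)$ has $\dot\Upsilon=\alpha\circ\Upsilon$. The degrees on the diagonal force $\alpha$ to be constant. The kernel thus consists of the hidden scalings and the common scalings of the pairs $(b_{uv},f_{uv})$. Hence $\tau(\theta)$ has transcendence degree $\kappa(\sigma)$.

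In $\theta'$, normalise $f'_{uv}(0)=1$. Delete the hidden nodes that are not joined to $\mathcal C$ through nonzero couplings and links, taken in either direction. Scale the other hidden nodes along a spanning forest rooted in $\mathcal C$, so that one edge coefficient per node equals one.

The transfer function is unchanged. It is now a rational function of at most $\kappa(\sigma')$ coefficients, and of fewer if a node was deleted. Therefore $\kappa(\sigma')=\kappa(\sigma)$, no node was deleted, and these coefficients are algebraically independent. Rescaling the hidden nodes and the pairs $(b'_{uv},f'_{uv})$ by further independent numbers makes $\theta'$ generic. We assume from now on that it is.

The images of $\tau$ and $\tau'$ now have the same closure, and the two maps are submersions at $\theta$ and $\theta'$. Hence there is a holomorphic map $\Psi$ from a ball $U$ around $\theta'$ to the models of $\sigma$, such that
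$$\Psi(\theta')=\theta,\qquad T_{\Psi(\xi)}=T_\xi\quad(\xi\in U).\tag{B.1}$$
Near $\theta$, the fibres of $\tau$ are the orbits of the scalings. Up to scalings, $\Psi$ therefore attains every model near $\theta$.

Shrink $U$ so that the conclusion of Proposition 6 holds at each $\Psi(\xi)$. We may also assume that the entries of $\Psi(\xi)$ have full degree, and simple and pairwise distinct roots.

**Step 2: scale-free quantities depend only on pointwise values.** Let $\rho(s,\xi)$ be any of the functions
$$a_{cc}\ \ (c\in\mathcal C),\qquad \frac{a_{uv}^2}{a_{uu}a_{vv}}\ \ (\text{couplings}),\qquad \frac{b_{uv}^2}{f_{uv}^2a_{uu}a_{vv}}\ \ (\text{links}),\tag{B.2}$$
evaluated on $\Psi(\xi)$. Regard $\xi$ as the polynomial vector $\xi(s)$ of its entries. Fix a point $\mu_0$ at which no entry of $\theta$ vanishes.

Let $\mu$ be near $\mu_0$, and let $\xi_1$ be a direction with $\xi_1(\mu)=0$. Then $\xi_1=(s-\mu)\xi_2$ for another direction $\xi_2$. Since $T_\xi(s)$ is a function of $\xi(s)$, its derivatives in these directions satisfy $\dot T_1=(s-\mu)\dot T_2$.

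Let $\dot\Upsilon_1$ and $\dot\Upsilon_2$ be the corresponding derivatives for $\Psi(\xi)$. By (B.1), the matrix $\dot\Upsilon_1-(s-\mu)\dot\Upsilon_2\in\mathcal W$ is invisible. Proposition 6 gives
$$\dot\Upsilon_1(\mu)=\alpha(\mu)\circ\Upsilon(\mu).$$
So $\rho(\mu,\cdot)$ has zero derivative in the direction $\xi_1$. Consequently,
$$\rho(s,\xi)=\Phi(s,\xi(s))\tag{B.3}$$
near $(\mu_0,\theta')$, for a holomorphic function $\Phi(s,Z)$. Here $Z$ has one variable for each entry of $\sigma'$.

**Step 3: each $\Phi$ is rational and homogeneous.** All entries have order at least one. We may therefore take $\xi=\theta'+(s-\mu_0)V$ for any small constant vector $V$. By (B.3), the Taylor coefficients of $\rho(\cdot,\xi)$ at $\mu_0$ are polynomials in $V$.

For each $V$, the function $\rho(\cdot,\xi)$ is rational of bounded degree. The homogeneous linear equations for its numerator and denominator thus have a nonzero solution for all small $V$. Their maximal minors vanish identically, so there is a nonzero solution over $\mathbb C(V)$. Hence $\rho$ is rational in $(s,V)$. Substituting $V=(Z-\theta'(s))/(s-\mu_0)$ shows that $\Phi$ is rational, and (B.3) extends to an identity of rational functions of $s$.

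Introduce independent weight vectors $\omega_u$ for the nodes of $\sigma'$ and $\omega_\ell$ for its links. Give $s$ weight zero, and give the variables the weights
$$\operatorname{wt}(a'_{uv})=\omega_u+\omega_v,\qquad \operatorname{wt}(b'_\ell)=\omega_u+\omega_v+\omega_\ell,\qquad \operatorname{wt}(f'_\ell)=\omega_\ell,$$
where $u,v$ are the ends of $\ell$, and the first formula includes $u=v$.

Scaling a hidden node or a pair $(b'_\ell,f'_\ell)$ of $\xi$ preserves $T_\xi$. It therefore preserves (B.2). Scaling a measured node of $\xi$ changes the transfer function exactly as scaling the same node of $\Psi(\xi)$ does. It follows that the function $\Phi$ belonging to $a_{cc}$ is homogeneous of weight $2\omega_c$, and that all the others have weight zero. The irreducible factors of their numerators and denominators are then homogeneous too.

**Step 4: each entry is a polynomial in the competitor's entries.** Let $Q_1,Q_2,\ldots$ be these distinct irreducible factors. Define their degrees by giving $s$ degree one and each variable the order of its entry.

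For $\xi$ outside a proper algebraic set, the polynomials $Q_i(s,\xi(s))$ have degree $\deg Q_i$, and their roots are simple and pairwise distinct. The statement on degrees follows by choosing the leading coefficients of $\xi$ generically. A common or double root is a condition of codimension at least two on $(s,\xi(s),d\xi/ds)$. These data can be prescribed freely, so eliminating $s$ leaves a condition of positive codimension on $\xi$.

Each entry $p$ of $\sigma$ occurs in the list (B.2) with a vector of exponents. These vectors are nonzero. They are also pairwise distinct, since otherwise two hidden nodes would form a connected component.

Let $Q_p$ be the product of the $Q_i$ that occur in the functions $\Phi$ with the exponent vector of $p$. Compare the orders of the zeros and poles in (B.3). This shows that every $Q_i$ is used, and that
$$\text{entry }p\text{ of }\Psi(\xi)\text{ is a constant multiple of }Q_p(s,\xi(s)).\tag{B.4}$$
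The $Q_p$ are pairwise coprime and homogeneous, and $\deg Q_p$ is the order of $p$. After multiplying them by suitable constants, the functions $\Phi$ are obtained by substituting the $Q_p$ into (B.2).

**Step 5: the topologies agree up to the directions of the links.** Two facts follow from the weights and degrees. A homogeneous polynomial of degree $n_y$ is either a polynomial in $s$ or a constant multiple of one variable. A polynomial of weight $2\omega_u$ and degree $n_x$ is a constant multiple of $a'_{uu}$.

In particular, $Q_{a_{cc}}\propto a'_{cc}$ for $c\in\mathcal C$. Suppose that $Q_{a_{uu}}\propto a'_{u'u'}$, and let $\{u,v\}$ be a coupling. Then
$$2\operatorname{wt}(Q_{a_{uv}})=2\omega_{u'}+\operatorname{wt}(Q_{a_{vv}}).$$
So $Q_{a_{uv}}$ is a multiple of a variable whose weight contains $\omega_{u'}$. By coprimality, this variable is not $a'_{u'u'}$.

If it were $b'_\ell$, for a link between $u'$ and some $v'$, then $Q_{a_{vv}}$ would have weight $2\omega_{v'}+2\omega_\ell$. It would be divisible by $a'_{v'v'}(f'_\ell)^2$, whose degree exceeds $n_x$. Hence $Q_{a_{uv}}\propto a'_{u'v'}$ for some $v'\ne u'$, and $Q_{a_{vv}}\propto a'_{v'v'}$.

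By connectivity and coprimality, this defines an injective map $u\mapsto u'$. It fixes $\mathcal C$ and takes couplings to couplings.

For a link $v\to u$, we have
$$\operatorname{wt}(Q_{b_{uv}})-\operatorname{wt}(Q_{f_{uv}})=\omega_{u'}+\omega_{v'}.$$
The polynomial $Q_{f_{uv}}$ cannot depend on $s$ alone. Otherwise the poles of this link would be the same for all $\Psi(\xi)$, contrary to Step 1. The only remaining possibility is $Q_{b_{uv}}\propto b'_\ell$ and $Q_{f_{uv}}\propto f'_\ell$, for a link $\ell$ between $u'$ and $v'$.

Thus $\sigma$ embeds in $\sigma'$, apart from the directions of the links. Any additional node, coupling or link would increase the complexity. The embedding is therefore bijective, and we identify $u'$ with $u$.

**Step 6: the models differ by a scaling.** By continuity, (B.4) now holds for all $\xi$ near $\theta'$. On a small ball, choose holomorphic factors $\gamma_v$ such that $a_{vv}=\gamma_v^2Q_{a_{vv}}$, with $\gamma_c=1$ on $\mathcal C$. By (B.2),
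$$a_{uv}=\pm\gamma_u\gamma_vQ_{a_{uv}},\qquad G_{uv}=\pm\gamma_u\gamma_vQ_{b_{uv}}/Q_{f_{uv}}.$$
The signs are constant, and we absorb them in the $Q_p$.

Up to a scaling (3), $\Psi$ is therefore a fixed linear map $\varphi:(A',G')\mapsto(A,G)$. It multiplies each element by a nonzero constant and may reverse some links. It preserves (2) on an open set, and hence identically. It remains to show that $\varphi$ is itself a scaling.

Differentiate this identity at a constant network with $G'=0$, choosing $A'$ so that its image $A^0$ is generic. Let $y_v,x_v$ and $y'_v,x'_v$ be the vectors of Appendix A.1 for $A^0$ and $A'$. The diagonal directions show that $y'_v(x'_v)^\top$ is a nonzero multiple of $y_vx_v^\top$. So
$$y'_v=\beta_vy_v,\qquad x'_v=\beta'_vx_v$$
for nonzero numbers $\beta_v,\beta'_v$.

If $u$ and $v$ are adjacent, then $y_u$ and $y_v$ are independent. This follows from Lemma 10(2), because each hidden node has at least two couplings. The matrices $y_ux_v^\top$ and $y_vx_u^\top$ are then independent as well. For the direction $\Delta'$ of any node, coupling or link, we obtain
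$$\varphi(\Delta')=\operatorname{diag}(\beta)\,\Delta'\operatorname{diag}(\beta').$$
In particular, no link is reversed.

Symmetry of the couplings gives $\beta_u\beta'_v=\beta_v\beta'_u$, so $\beta_v/\beta'_v$ does not depend on $v$. For $c\in\mathcal C$, the vector $x_c^\top$ is a row of the common transfer matrix, so $\beta'_c=1$. For $r\in\mathcal R$, the vector $y_r$ is one of its columns, so $\beta_r=1$. Hence $\beta=\beta'$, and $\varphi$ has the form (3).

Evaluating at $\xi=\theta'$ proves the theorem. If both models are real, the scaling is real, as is seen by following couplings from $\mathcal C$. ∎

## Appendix C. Proof of Corollary 7

Parallel links do not change the sets $\mathcal B_k(v)$. If the coupling graph is 2-connected, Conditions 1 and 2 of Assumption 5 follow from the hypotheses and Menger's theorem [4]. It remains to check 2-connectivity and Condition 3.

By Menger's theorem, Part 1 of $P_k$ can fail at $v$ only if there is a set $\mathcal X$ with the following properties:

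- It is disjoint from $\mathcal B_{k-1}(v)$.
- It has fewer than $|\mathcal S_k(v)|$ nodes.
- It meets every path from $v$ to $\mathcal C\setminus\mathcal B_{k-1}(v)$.

**Case 1.** In a $d$-connected graph, there are $d$ paths from $v$ to $\mathcal C\setminus\{v\}$ that share only $v$ [4]. Their first steps are the $d$ neighbours of $v$. This gives $P_1$.

**Case 2.** The lattice is 4-connected and has no triangles, and $P_1$ follows as in Case 1. For Part 2 of $P_2$, take $w_u$ to be the next node on the straight line from $v$ through $u$.

Place $v$ at $(0,0)$ and suppose that $\mathcal X$ exists for $k=2$, so that $|\mathcal X|\le7$. The rows and columns that miss $\mathcal X$ form a connected set. At least eight sensors lie outside the three rows that meet $\mathcal B_1(v)$, so this set contains one of them.

Consider the segments $\{(2+i,0)\}_{i=0}^7$ and $\{(1+i,1)\}_{i=0}^7$, and their rotations through right angles. These eight segments are disjoint, so one of them misses $\mathcal X$. It crosses eight rows or columns, one of which also misses $\mathcal X$. This joins $v$ to the sensor, a contradiction.

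**Case 3.** Put $m:=d(d-1)^2$. The bound on the girth excludes 4-cycles and gives Part 2 of $P_1$, $P_2$ and $P_3$.

Let $\mathcal U$ be a connected set with at most $L/2$ nodes and fewer than $m$ outside neighbours. Then $|\mathcal U|<m/c$. By the bound on the girth, $\mathcal U$ and its neighbours induce a tree. So $\mathcal U$ has exactly $(d-2)|\mathcal U|+2$ outside neighbours. In particular, the graph is 2-connected.

Suppose that $\mathcal X$ exists for some $k\le3$, so that $|\mathcal X|<m$. Let $\mathcal U$ be the component of $v$ after deleting $\mathcal X$. It contains $\mathcal B_{k-1}(v)$. If $|\mathcal U|\le L/2$, then
$$|\mathcal X|\ge(d-2)|\mathcal B_{k-1}(v)|+2=|\mathcal S_k(v)|,$$
a contradiction.

Otherwise, fewer than $m/c$ nodes lie outside $\mathcal U\cup\mathcal X$. Every sensor is one of these nodes, or lies in $\mathcal X$, or lies in $\mathcal B_2(v)$. Since $|\mathcal B_2(v)|\le m$, we get $|\mathcal C|<(2+1/c)m$, again a contradiction. ∎

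## References

[1] A.S. Bazanella, M. Gevers, and J.M. Hendrickx. Network identification with partial excitation and measurement. In *Proceedings of the 58th IEEE Conference on Decision and Control*, 2019.

[2] B. Bollobás. *Random graphs*. Cambridge University Press, second edition, 2001.

[3] R. Connelly. Generic global rigidity. *Discrete & Computational Geometry*, 33:549–563, 2005.

[4] R. Diestel. *Graph theory*. Springer, fifth edition, 2017.

[5] F. Dörfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60(1):150–163, 2013.

[6] J. Gill and J.S. Li. Output-equivalent linear dynamical systems and their implications for network identification. arXiv:2612.13989, 2026.

[7] J. Gonçalves and S. Warnick. Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. *IEEE Transactions on Automatic Control*, 53(7):1670–1674, 2008.

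[8] S.J. Gortler, L. Theran, and D.P. Thurston. Generic unlabeled global rigidity. *Forum of Mathematics, Sigma*, 7:e21, 2019.

[9] A. Hansson. Generic local identifiability does not imply generic global identifiability in linear dynamic networks. arXiv:2610.18228, 2026.

[10] J.M. Hendrickx, M. Gevers, and A.S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control*, 64(6):2240–2253, 2019.

[11] J.-M. Hwang and N. Mok. Cartan–Fubini type extension of holomorphic maps for Fano manifolds of Picard number 1. *Journal de Mathématiques Pures et Appliquées*, 80:563–575, 2001.

[12] E.M.M. Kivits and P.M.J. Van den Hof. Identification of diffusively coupled linear networks through structured polynomial models. *IEEE Transactions on Automatic Control*, 68(6):3513–3528, 2023.

[13] E.M.M. Kivits and P.M.J. Van den Hof. Identifiability of diffusively coupled linear networks with partial instrumentation. *IFAC-PapersOnLine*, 56(2):2395–2400, 2023.

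[14] E.M.M. Kivits and P.M.J. Van den Hof. Modelling and identification of diffusively coupled linear networks with additional directed links. arXiv:2604.14960, 2026.

[15] L. Ljung. *System identification: theory for the user*. Prentice-Hall, 1999.

[16] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8(3):261–277, 1988.

[17] P.E. Paré, V. Chetty, and S. Warnick. On the necessity of full-state measurement for state-space network reconstruction. In *Proceedings of the IEEE Global Conference on Signal and Information Processing*, pages 803–806, 2013.

[18] F. Sepehr and D. Materassi. Blind learning of tree network topologies in the presence of hidden nodes. *IEEE Transactions on Automatic Control*, 65(3), 2020.

[19] I.R. Shafarevich. *Basic algebraic geometry 1*. Springer, third edition, 2013.

[20] P.M.J. Van den Hof, A. Dankers, P.S.C. Heuberger, and X. Bombois. Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates. *Automatica*, 49(10):2994–3006, 2013.

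[21] J.W. van der Woude. A graph-theoretic characterization for the rank of the transfer matrix of a structured system. *Mathematics of Control, Signals, and Systems*, 4:33–40, 1991.

[22] H.J. van Waarde, P. Tesi, and M.K. Camlibel. Identifiability of undirected dynamical networks: a graph-theoretic approach. arXiv:1803.05247, 2018.
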